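\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{assA}{Assumption A}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Tg}{\mathcal{T}}
\newcommand{\Mi}{\mathcal{M}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\xt}{\widetilde{x}}
\newcommand{\lt}{\widetilde{\lambda}}
\newcommand{\lh}{\widehat{\lambda}}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Bias in Three-way and Four-way Gravity Models\\ with Panels of Any Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
The limit distribution of the three-way fixed effects Poisson Pseudo-Maximum Likelihood (PPML) estimator is known when the number of periods $T$ is fixed, and, under mixing conditions, when $T$ is proportional to the number of countries $N$. We prove a single expansion that holds for every $T$, for arbitrary serial dependence, and for gravity models with any number of indices. It contains the fixed-$T$ theorem of Weidner and Zylkin (2021) and has an additional bias term, of order $1/N^2$, that does not shrink as the panel gets longer. Under weak dependence, three-way PPML is correctly centered when $1\ll T\ll N^2$, and both ends of this range are sharp. Four-way PPML can be off-center for every $T$, even with Poisson data. We also give jackknife corrections, based on random splits, that yield valid confidence intervals without homogeneity assumptions.

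\section{Introduction}

The effects of trade policies are commonly estimated by PPML (Santos Silva and Tenreyro, 2006) with exporter-time, importer-time and pair fixed effects. Weidner and Zylkin (2021), henceforth WZ, showed that this estimator has an incidental parameter problem (IPP). Their Proposition 3 states that, with $T$ fixed and $N\to\infty$, it is asymptotically normal with a bias of the same order as its standard deviation. They also argued that the bias disappears when $N$ and $T$ both grow and serial dependence is weak, and they asked whether the same is true of four-way models, which add an industry index. Czarnowske and Stammann (2026) have since proved the three-way claim when $T/N$ has a positive finite limit, assuming strong mixing and more than twenty moments.

A researcher with a given data set does not know which of these two approximations applies, if either does. We therefore study the estimator with no restriction on $T$ or on serial dependence. The two enter only through an \emph{effective length} $T_e$, which is of order $T$ under weak dependence and of order one under very persistent dependence. Our findings are as follows.
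\begin{enumerate}
\item One expansion for all panels: With the same eight moments that WZ use, we expand the three-way estimator for an arbitrary sequence $T=T_N$. The bias is the sum of the WZ term, of order $1/(NT_e)$, and a new term of order $1/N^2$. After subtracting both, the estimator is asymptotically normal if $T_e=o(N^3)$.
\item A sharp range for uncorrected PPML: The three-way estimator is correctly centered if $T_e\to\infty$ and $T_e=o(N^2)$. Neither condition can be weakened. In particular, Remark 2(ii) of WZ needs a restriction on the growth of $T$.
\item Four-way models: The expansion holds for any number of indices. It gives the limit distribution of four-way PPML and a negative answer to the question of WZ: the bias persists when all four dimensions grow at the same rate.
\item Valid inference: Jackknives based on random splits remove the bias at no cost in asymptotic variance and give statistics with Student $t$ limits.
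\end{enumerate}

The intuition is that PPML is unaffected by the noise in any single set of fixed effects, so that bias comes from the interaction of \emph{two} sets. The two terms of WZ are the interactions of the pair effects with the exporter-time and importer-time effects. The remaining interaction, between exporter-time and importer-time effects, is small in each period. But it recurs in every period, and so it eventually overtakes the standard deviation.

Existing proofs rely on all (unprofiled) fixed effects being estimated accurately. This fails here: pair effects are not consistently estimated if $T_e$ is bounded, and in a very long panel some exporter-time effects may have no finite estimate. We instead write down an explicit approximation to the fitted values, set aside the rare periods in which it is poor, and compare it with the estimator through a global bound on the likelihood.

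Besides the two papers already discussed, our analysis is related to the two-way theory of Fern\'andez-Val and Weidner (2016), from which the idea that the bias ``decouples'' comes. Each of our bias terms is a cluster-robust form of the classical formula of Cordeiro and McCullagh (1991). Czarnowske and Stammann (2026) also cover other estimators and predetermined regressors, and Egger, Ji and Wang (2026) study two-way PPML with infinite variance; we do not pursue these directions. Jochmans (2017), Yang and Zhang (2023) and Resende et al.\ (2026) avoid the IPP by differencing, and we borrow their differences as a device in one proof. Our corrections build on Dhaene and Jochmans (2015), on the random country splits that WZ suggest, and on the resampling approach of Zylkin (2024). Forming $t$-statistics from subsample estimates follows Ibragimov and M\"uller (2010) and Higgins (2026). The latter assumes a joint expansion of the subsample estimators, which we prove for our splits.

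Section 2 sets out the model. Section 3 gives the results and the corrections. Section 4 concludes, and the Appendix contains all proofs.

\section{Multi-way Gravity Models}

\subsection{Fixed Effects and the Estimator}

Fix $m\ge2$. A \emph{unit} is a vector $c=(c_1,\dots,c_m)$ with $c_d\in\{1,\dots,N_d\}$. For $m=2$ it is an exporter-importer pair, and for $m=3$ an exporter-importer-industry triple. Time $t\in\{1,\dots,T\}$ is coordinate $0$, with $N_0=T$, and a \emph{cell} is a pair $(c,t)$. Let
\[
n=N_1\cdots N_m,\qquad N=\min(N_1,\dots,N_m).
\]
A unit is missing if $(c_1,c_2)$ lies in a given set $\Mi$ that has at most one element in each row and each column. Thus domestic flows may be excluded or included. The set of observed units is $\Ob$.

Let $\F_d$ be the space of arrays that do not depend on coordinate $d$, and let $\F=\F_0+\dots+\F_m$. We condition throughout on all regressors and fixed effects. For observed units the model is
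\begin{equation}\label{model}
\E\,y_{ct}=\lambda_{ct}=\exp(x_{ct}^\top\beta^0+f^0_{ct}),\qquad f^0\in\F,
\end{equation}
where $\beta^0$ has fixed dimension. For $m=2$ we have $f^0_{ijt}=\alpha_{it}+\gamma_{jt}+\eta_{ij}$, and for $m=3$ we have the four-way model in the Appendix of WZ. We set $y$, $x$ and $\lambda$ to zero on missing cells and write $\eps=y-\lambda$.

Let $M_d$ average an array along coordinate $d$, let $M_A=\prod_{d\in A}M_d$, and let $\av{\cdot}$ be the average over all $nT$ cells. The PPML criterion for fitted means $\mu$ is $\mathcal L(\mu)=\av{1_\Ob(y\log\mu-\mu)}$. The estimator $\bh$ maximizes $\sup_{f\in\F}\mathcal L(e^{x^\top\beta+f})$. The supremum over $f$ need not be attained.

Let $\xt$ be the residual from the $\lambda$-weighted regression of $x$ on $\F$, and put
\[
z=\lambda\xt,\qquad W=\av{\lambda\xt\xt^\top},\qquad \Omega=n\Var\av{\xt\eps}.
\]
The normal equations say that $M_dz=0$ for every $d$.

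\subsection{The Effective Length of the Panel}

Our regularity conditions (Assumption A in the Appendix) require independence across units, bounded regressors and log means, a nondegenerate $W$, and $q$ bounded moments. When $N_1,\dots,N_m$ are of the same order, $q=8$ suffices for three-way models and $q=10$ for four-way models.

We measure serial dependence by the largest possible size of a weighted time average of the errors:
\begin{equation}\label{delta}
\delta=\max_c\ \sup_{w:\ T^{-1}\sum_tw_t^2\le1}\Big(\E\Big|\frac1T\sum_tw_t\eps_{ct}\Big|^q\Big)^{1/q},\qquad T_e=\delta^{-2}.
\end{equation}
This definition imposes no restriction, since $\delta=O(1)$ by the Cauchy--Schwarz inequality. If the errors are martingale differences, or moving averages of these with absolutely summable coefficients, Burkholder's inequality gives $\delta=O(T^{-1/2})$.

We always have $\Omega=O(\delta^2)$. We call the score \emph{nondegenerate} if the smallest eigenvalue of $\Omega/\delta^2$ is bounded away from zero. This holds if $\Omega$ itself is bounded away from singularity. It also holds if $\delta=O(T^{-1/2})$ and the matrices $\Var(y_{c1},\dots,y_{cT})$ are uniformly bounded away from singularity. The standard deviation of $W^{-1}\av{\xt\eps}$ is then of order $(nT_e)^{-1/2}$.

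\section{Results for Panels of Any Length}

\subsection{Asymptotic Bias}

For two coordinates $d\ne k$, let $v^{dk}$ be the fitted value from the $\lambda$-weighted regression of $\eps/\lambda$ on $\F_d+\F_k$ alone. This regression splits into separate two-way regressions, one for each value of the other coordinates. Define
\begin{equation}\label{bias}
b_{dk}=-\tfrac12\,\E\av{z\,(v^{dk})^2},\qquad B=\sum_{d=1}^mb_{0d},\qquad C=\sum_{1\le d<k\le m}b_{dk}.
\end{equation}
Appendix \ref{app:slice} gives a closed form for $b_{dk}$.

\begin{proposition}\label{main}
Let Assumption A hold, let $N\to\infty$, and let $T=T_N$ be arbitrary.

(i) With probability approaching one $\bh$ exists, and every maximizer satisfies
\[
\bh-\beta^0=W^{-1}\big(\av{\xt\eps}+B+C\big)+O_p(\rho),\qquad
\rho=\frac{\delta}{\sqrt{nN}}+\frac{\delta}{N^2}+\frac1{N^{5/2}}.
\]
Moreover, $B=O(1/(NT_e))$ and $C=O(1/N^2)$.

(ii) If also the score is nondegenerate, $n=o(N^4)$ and $nT_e=o(N^5)$, then
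\[
\sqrt n\,\Omega^{-1/2}W\Big(\bh-\beta^0-W^{-1}(B+C)\Big)\to_d\mathcal N(0,I).
\]
\end{proposition}

\begin{remark}\label{rem}
Take $m=2$ and $N_1=N_2$, with the diagonal missing. Then $W^{-1}B$ equals the bias $W_N^{-1}(B_N+D_N)/(N-1)$ of WZ exactly (Appendix \ref{app:slice}). For fixed $T$, part (i) and Lyapunov's theorem therefore give their Proposition 3, with the remainder improved from $o_p(N^{-1})$ to $O_p(N^{-3/2})$. With ten moments, part (ii) also allows $N_2\le N_1=o(N_2^3)$, whereas WZ need $N_1$ and $N_2$ to grow at the same rate.
\end{remark}

In a three-way model with $N_1$ and $N_2$ of the same order, part (ii) applies when $T_e=o(N^3)$. The ratio of the bias to the standard deviation is
\[
O\Big(\frac1{\sqrt{T_e}}+\frac{\sqrt{T_e}}N\Big).
\]
Hence no correction is needed if $T_e\to\infty$, however slowly, and $T_e=o(N^2)$.

\subsubsection*{Illustrating the Bias with Poisson Data}

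These orders are attained even when PPML is the correctly specified maximum likelihood estimator.

\begin{proposition}\label{example}
Let $N_1=\dots=N_m=N$ and $T$ be even, with no missing units. Let $x_{ct}=(-1)^{t+c_1+\dots+c_m}$, and let the $y_{ct}$ be independent Poisson variables with means $e^{\beta^0x_{ct}}/\cosh\beta^0$. Put $\sigma=\cosh(\beta^0)/\sqrt{nT}$.

(i) If $m=2$ and $T=o(N^3)$, then
\[
\frac{\bh-\beta^0}{\sigma}-\Big(\frac2{\sqrt T}+\frac{\sqrt T}N\Big)\sinh\beta^0\to_d\mathcal N(0,1).
\]

(ii) If $m=3$ and $T=o(N^2)$, then
\[
\frac{\bh-\beta^0}{\sigma}-3\Big(\sqrt{\frac NT}+\sqrt{\frac TN}\Big)\sinh\beta^0\to_d\mathcal N(0,1).
\]

(iii) If $m\in\{2,3\}$ and $T/N^{4-m}\to\infty$, then $N^2(\bh-\beta^0)\to_p\sinh\beta^0\cosh\beta^0$, while $N^2\sigma\to0$.
\end{proposition}

For $\beta^0\ne0$, the three-way estimator in this example is thus correctly centered if and only if $T\to\infty$ and $T=o(N^2)$. If $T/N^2\to\infty$, the coverage of the interval $\bh\pm1.96\sigma$ tends to zero.

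\subsubsection*{What about Four-way Models?}

With $m=3$ and dimensions of order $N$, our bounds make $B$ negligible when $T_e\gg N$ and $C$ negligible when $T_e\ll N$. These ranges do not overlap, and Proposition \ref{example} shows that the conflict is real. Whatever the sequence $T$, the estimator in the example is asymptotically off-center by at least $6|\sinh\beta^0|$ standard deviations. The minimum occurs when all four dimensions are equal.

\subsection{Bias Corrections}

The jackknife of WZ assumes that the data are homogeneous across countries. Splitting at random makes this unnecessary. Below, all splits are drawn independently of the data, and $\ell\ne0$ is a fixed vector.

\subsubsection*{Splitting the Indices}

For $G=2,3$, divide each of the $m$ cross-sectional index sets into $G$ groups whose sizes differ by at most one, independently and uniformly at random. This gives $G^m$ subpanels, each with all $T$ periods. Let $\bar\beta_G$ be the average of their PPML estimates, and let $\bh_{(j)}$ be the individual estimates for $G=3$. Define
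\[
\bh^{I}=3\bh-3\bar\beta_2+\bar\beta_3,\qquad
s_I^2=\frac1{3^m(3^m-1)}\sum_{j}\big(\ell^\top(\bh_{(j)}-\bar\beta_3)\big)^2.
\]
The bias in a subpanel is close to $W^{-1}(GB+G^2C)$. The weights $(3,-3,1)$, which are those of the second-order jackknife of Dhaene and Jochmans (2015), cancel both terms.

\subsubsection*{Splitting the Units}

In a short four-way panel the bias can be $\sqrt N$ times the standard deviation, so it has to be removed very precisely. Assign each unit, with its whole time series, to one of two half-samples by a fair coin. Repeat this independently a fixed number $L\ge1$ of times, and call the half-sample estimates $\bh_j^+$ and $\bh_j^-$. Define
\[
\bh^{U}=2\bh-\frac1{2L}\sum_{j=1}^L(\bh_j^++\bh_j^-),\qquad
s_U^2=\frac1{4L}\sum_{j=1}^L\big(\ell^\top(\bh_j^+-\bh_j^-)\big)^2 .
\]

\begin{proposition}\label{jack}
Let Assumption A hold, let $N\to\infty$, and let the score be nondegenerate.

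(i) If $n=o(N^3T_e)$ and $nT_e=o(N^5)$, then $\ell^\top(\bh^I-\beta^0)/s_I\to_dt_{3^m-1}$.

(ii) If $T_e=o(N)$ and $nT_e=o(N^4)$, then $\ell^\top(\bh^U-\beta^0)/s_U\to_dt_L$.

In each case the corrected estimator equals $\beta^0+W^{-1}\av{\xt\eps}+o_p(\delta/\sqrt n)$.
\end{proposition}

Suppose the cross-sectional dimensions are of the same order. In the three-way model, $\bh^I$ then covers the whole range $T_e=o(N^3)$, including fixed $T$, and requires no knowledge of $T_e$. In the four-way model, $\bh^U$ covers $T_e=o(N)$ and $\bh^I$ covers $1\ll T_e\ll N^2$.

\section{Conclusion}

To leading order, the bias of multi-way PPML is a sum of two-way biases, one for each pair of sets of fixed effects. A longer panel reduces those that involve the time-invariant effects and leaves the others unchanged. Three-way models consequently have a wide range of panel lengths in which no correction is needed, while four-way models in general have none.

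Several questions remain. For three-way panels with $T_e$ of order $N^3$ or more, we obtain the leading bias but not the distribution around it. Like WZ, we assume strictly exogenous regressors, independent units and means of comparable size. We have not studied the finite-sample performance of the corrections.

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt
Blum, M., M. Luby and R. Rubinfeld (1993): ``Self-testing/correcting with applications to numerical problems,'' \emph{Journal of Computer and System Sciences}, 47.

Cordeiro, G. M. and P. McCullagh (1991): ``Bias correction in generalized linear models,'' \emph{Journal of the Royal Statistical Society B}, 53.

Czarnowske, D. and A. Stammann (2026): ``(Debiased) inference for fixed effects estimators with three-dimensional panel and network data,'' arXiv:2512.18678.

Dhaene, G. and K. Jochmans (2015): ``Split-panel jackknife estimation of fixed-effect models,'' \emph{Review of Economic Studies}, 82.

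Egger, P. H., T. Ji and Y. Wang (2026): ``The log of gravity under heavy tails: Why standard inference fails and how to fix it,'' arXiv:2609.18750.

Fern\'andez-Val, I. and M. Weidner (2016): ``Individual and time effects in nonlinear panel models with large $N$, $T$,'' \emph{Journal of Econometrics}, 192.

Higgins, A. (2026): ``Jackknife inference for fixed effects models,'' arXiv:2602.21903.

Ibragimov, R. and U. K. M\"uller (2010): ``$t$-statistic based correlation and heterogeneity robust inference,'' \emph{Journal of Business \& Economic Statistics}, 28.

Jochmans, K. (2017): ``Two-way models for gravity,'' \emph{Review of Economics and Statistics}, 99.

Nagaev, S. V. (1979): ``Large deviations of sums of independent random variables,'' \emph{Annals of Probability}, 7.

Resende, L., G. Lecu\'e, L. Wilner and P. Chon\'e (2026): ``Statistical inference in large multi-way networks,'' arXiv:2512.02203.

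Santos Silva, J. M. C. and S. Tenreyro (2006): ``The log of gravity,'' \emph{Review of Economics and Statistics}, 88.

Weidner, M. and T. Zylkin (2021): ``Bias and consistency in three-way gravity models,'' \emph{Journal of International Economics}, 132, 103513; arXiv:1909.01327.

Yang, Y. and H. Zhang (2023): ``Three-way gravity models with multiplicative unobserved effects,'' \emph{Econometrics Journal}, 26.

Zylkin, T. (2024): ``Bootstrap for gravity models,'' working paper.
\par\endgroup

\appendix
\section{Appendix}

\subsection{Regularity Conditions and Additional Notation}

\begin{assA}
(i) The vectors $y_c=(y_{c1},\dots,y_{cT})$ are nonnegative, independent across units, and satisfy \eqref{model}.
(ii) On observed cells, $x_{ct}$, $\log\lambda_{ct}$ and $\E y_{ct}^q$ are uniformly bounded, for a fixed $q\ge2m+4$ such that $n=O(N^{q-6})$.
(iii) The smallest eigenvalue of $W$ is bounded away from zero.
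\end{assA}

For $m=2$ and $N_1=N_2$ this is Assumption A of WZ, with exactly eight moments in place of slightly more than eight. (They do not list $\eta_{ij}$ among the bounded quantities, but use its boundedness to bound the Hessian in their Lemma 1.)

We write $a\lesssim b$ if $a$ is at most a constant times $b$. Constants depend only on $m$, $\dim\beta$ and the bounds in Assumption A, and never on $T$. Operators are identified with their matrices, and absolute values and inequalities are entrywise. Vector-valued arrays are treated one component at a time. For an array, $\|\phi\|=\av{|\phi|^2}^{1/2}$ and $|\phi|_\infty$ is the largest absolute entry. By contrast, $\|\cdot\|_p$ is the $L^p$ norm of a random variable; such a bound on an array holds at each cell. A subscript $dk$ stands for the set $\{d,k\}$. An \emph{$A$-slice} is obtained by fixing all coordinates outside $A$.

For $A\subseteq\{0,\dots,m\}$, put $K_A=\sum_{A'\supseteq A}M_{A'}$. These operators have bounded row and column sums, and $K_AK_{A'}\lesssim K_{A\cup A'}$.

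\subsection{Proof of Proposition \ref{main}}

\subsubsection*{Weighted projections}

\begin{lemma}\label{proj}
Let $J\subseteq\{0,\dots,m\}$ with $|J|\ge2$. For large $N$ there are linear maps $P^J_d$ into $\F_d$, $d\in J$, with $|P^J_d|\lesssim K_d$ and the following property. If $\phi$ vanishes on missing cells, then $u=\sum_{d\in J}P_d^J\phi$ satisfies $M_k[\lambda u]=M_k\phi$ for all $k\in J$. For $J=\{0,\dots,m\}$ we drop the superscript, and then $P_d\prod_k(I-M_k)=0$. The same holds with $1_\Ob$ in place of $\lambda$.
\end{lemma}

\begin{proof}
We work on one $J$-slice, so that all sets of coordinates are subsets of $J$.

\emph{No missing cells.} Let $u$ be the weighted projection of $\psi=\phi/\lambda$ on $\sum_d\F_d$. Put $P^J_d\phi=u_d=M_d\prod_{k<d}(I-M_k)u$. Then $\sum_du_d=u-\prod_k(I-M_k)u=u$, and $|u_d|^p\lesssim\sum_{A\ni d}M_A|u|^p$ for $p=1,2$.

Suppose that such projections, in any number of coordinates up to $m+1$, are uniformly bounded in the $\ell^p$ norm. We claim that
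\begin{equation}\label{ind}
M_A|u|^p\lesssim\sum_{A'\supseteq A}M_{A'}|\psi|^p\qquad\text{for all }A\subseteq J.
\end{equation}
On each $A$-slice, the normal equations for $d\in A$ show that $\sum_{d\in A}u_d$ is the weighted projection of $\psi-\sum_{d\notin A}u_d$ on $\sum_{d\in A}\F_d$. Hence
\[
M_A|u|^p\lesssim M_A|\psi|^p+\sum_{d\notin A}M_A|u_d|^p\lesssim M_A|\psi|^p+\sum_{A'\supsetneq A}M_{A'}|u|^p,
\]
and \eqref{ind} follows by downward induction on $A$.

The supposition is true for $p=2$, because the weights are bounded above and below. Taking $A=\emptyset$ in \eqref{ind} then shows that all these projections are bounded in $\ell^\infty$. They are self-adjoint in the weighted inner product, so they are bounded in $\ell^1$. Thus \eqref{ind} holds for $p=1$, which gives $|u_d|\lesssim K_d|\phi|$. If $M_k\phi=0$ for all $k$, then $u=0$.

\emph{Missing cells.} If $\{1,2\}\not\subseteq J$, the missing cells of a slice, if there are any, form the whole slice or a single hyperplane. We delete them, which changes averages by bounded factors only.

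If $\{1,2\}\subseteq J$, give weight one to the missing cells and let $P_d^\circ$ be the resulting maps. Put
\[
Q=\prod_{k\in J\setminus\{1,2\}}(I-M_k),\qquad \Theta=1_\Mi Q(P_1^\circ+P_2^\circ),\qquad \bar\Theta=1_\Mi(K_1+K_2),
\]
so that $|\Theta|\lesssim\bar\Theta$. For $d=1,2$ we have $1_\Mi M_d1_\Mi=1_\Mi/N_d$ and $M_d1_\Mi M_d\le M_d/N_d$, while the other $M_k$ commute with $1_\Mi$. Hence $\bar\Theta^2\lesssim\bar\Theta/N$. For large $N$ the Neumann series therefore converges, and $P^J_d=P_d^\circ(I-\Theta)^{-1}$ satisfies $|P^J_d|\lesssim K_d$. Like $P^\circ_d$ and $\Theta$, it annihilates $\prod_k(I-M_k)$.

Let $\chi=(I-\Theta)^{-1}\phi-\phi$, so that $u=\sum_dP_d^\circ(\phi+\chi)$ and $\chi=1_\Mi Qu$. The normal equations for $P^\circ$ say that $(\lambda u-\phi)+1_\Mi(I-Q)u$ is orthogonal to $\sum_d\F_d$. The second summand lies in that space, and the two summands have disjoint supports. So the second is zero, and the first is orthogonal to $\sum_d\F_d$.
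\end{proof}

In particular, $\xt=x-\sum_dP_d(\lambda x)$ is bounded.

\subsubsection*{Moments of products}

Let $\X_A$ be the class of arrays $\Lambda\eps$ with $\Lambda$ nonrandom and $|\Lambda|\lesssim K_A$. It is stable under multiplication by bounded nonrandom arrays, and an operator bounded by $K_{A'}$ maps it into $\X_{A\cup A'}$.

For $A\subseteq\{1,\dots,m\}$, let $\kappa_A$ be the matrix of $\sum_{A\subseteq A'\subseteq\{1,\dots,m\}}M_{A'}$ acting on functions of the unit. It is symmetric with bounded row sums, its entries are $O(N^{-|A|})$, and $\kappa_A\kappa_{A'}\lesssim\kappa_{A\cup A'}$. Put $\kappa=\sum_{d\ge1}\kappa_d$.

Each $X\in\X_A$ is a sum $X_{ct}=\sum_{c'}\xi_{ct}(c')$, where $\xi_{ct}(c')$ is a linear function of $\eps_{c'}$. By Minkowski's inequality if $0\notin A$, and by \eqref{delta} if $0\in A$,
\[
\|\xi_{ct}(c')\|_q\lesssim\delta^{1\{0\in A\}}\kappa_{A\setminus0}(c,c').
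\]
We call the right side the \emph{influence} of $X$. Independence and the Marcinkiewicz--Zygmund inequality give, for $X\in\X_A$ and $Y\in\X_{A'}$,
\begin{equation}\label{lin}
\|X\|_q\lesssim\delta^{1\{0\in A\}}N^{-|A\setminus0|/2},\qquad
|\E XY|\lesssim\delta^{1\{0\in A\}+1\{0\in A'\}}N^{-|(A\cup A')\setminus0|}.
\end{equation}

We use three kinds of factors.
\begin{itemize}
\item The \emph{unit factor} is $e=M_0\eps/M_0\lambda\in\X_0$, set to zero on missing units. Its influence is $\delta I$, and $\|e\|_q\lesssim\delta$.
\item The \emph{line factors} are $a_d=P_d\eps\in\X_d$ for $d\ge1$. They have influence $\kappa_d$ and $L^q$ norm $O(N^{-1/2})$.
\item A \emph{mixed factor} is a sum over $d\ge1$ of members of $\X_{0d}$. It has influence $\delta\kappa$ and $L^q$ norm $O(\delta N^{-1/2})$.
\end{itemize}
A \emph{monomial} is a bounded nonrandom array times a product of factors, in which $e$ and each $a_d$ occur at most once. Its degree is the number of factors. Put $\nu=\delta/N+N^{-3/2}$, and note that $\nu\lesssim1/N$ and $\nu/N\le\rho$.

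\begin{lemma}\label{mom}
Let $Z$ be a monomial of degree between $2$ and $m+2$.

(a) $\|M_dZ\|_2\lesssim\nu$ for $d\ge1$. This also holds for $d=0$, unless $Z$ has degree two and contains $e$.

(b) $\Var\av{Z}\lesssim\rho^2$. If the degree is at least three, then $|\E\av Z|\lesssim\rho$.
\end{lemma}

\begin{proof}
\emph{Degree two.} Let $Z=wXY$, where $X$ is a line or mixed factor and $Y$ has influence $\kappa^Y$. Let $\omega$ be a probability vector on units, and fix $t$. Expanding both factors gives $F=\sum_c\omega_cZ_{ct}=\sum_{c',c''}F_{c'c''}$, where $F_{c'c''}$ is bilinear in $(\eps_{c'},\eps_{c''})$. Terms with different sets $\{c',c''\}$ are uncorrelated. Since the matrix $\kappa^2$ has entries $O(1/N)$,
\begin{equation}\label{bil}
\Var F\lesssim\sum_{c',c''}\Big(\sum_c\omega_c\kappa(c,c')\kappa^Y(c,c'')\Big)^2\lesssim\frac{|\kappa^Y\omega|^2}{N},
\end{equation}
where $|\cdot|$ is the Euclidean norm. By Minkowski's inequality the bound also holds after averaging over $t$.

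Suppose $Y=e$. If $\omega$ is uniform on a line, \eqref{bil} is $O(\delta^2/N^2)$, and $|\E Z|\lesssim\delta/N$ by \eqref{lin}. This gives (a). If $Y$ is mixed, (a) follows from H\"older's inequality. In both cases, taking $\omega$ uniform on all units makes \eqref{bil} $O(\delta^2/(nN))$, which gives (b).

There remains $Z=wa_la_k$ with $l\ne k$, whose mean is $O(N^{-2})$. For (a) with $d\ge1$, we may assume $k\ne d$. If $\omega$ is uniform on a line in direction $d$, then $|\kappa_k\omega|^2\lesssim\max_c\kappa_{dk}(c,c)\lesssim N^{-2}$, so \eqref{bil} is $O(N^{-3})$.

For time averages, let $\xi$ and $\zeta$ be the summands of $a_l$ and $a_k$, and let $c'\ne c''$. Then $M_0[w\,\xi(c')\zeta(c'')]_c=T^{-1}\sum_t\bar w_t\eps_{c't}$, where $\bar w$ depends only on $\eps_{c''}$ and
\[
|\bar w_t|\lesssim\kappa_l(c,c')\big(|\zeta_{ct}(c'')|+M_0|\zeta(c'')|_c\big).
\]
Conditioning on $\eps_{c''}$ and using \eqref{delta} bounds its $L^2$ norm by $O(\delta\kappa_l(c,c')\kappa_k(c,c''))$. The terms with $c'\ne c''$ thus contribute variance $O(\delta^2|\kappa_k\omega|^2/N)$. This is $O(\delta^2/N^2)$ for a point mass $\omega$ and $O(\delta^2/(nN))$ for uniform $\omega$. The terms with $c'=c''$ have $L^2$ norms $O(\sum_c\omega_c\kappa_l(c,c')\kappa_k(c,c'))$. These norms sum to $O(N^{-2})$, which completes (a). For uniform $\omega$ each is $O(1/(nN^2))$, so these terms contribute variance $O(1/(nN^4))=O(N^{-6})$. This completes (b).

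\emph{Degree at least three.} Since $q\ge2(m+2)$, part (a) follows from H\"older's inequality. Call $Z$ \emph{pure} if it has only line factors. This forces $m\ge3$ and hence $n\ge N^3$.

Replace one $\eps_{c'}$ by an independent copy and telescope the product. By H\"older's inequality, $\av Z$ changes in $L^2$ by $O(1/(nN))$ if $Z$ is pure. Otherwise it changes by $O(\delta/(n\sqrt N))$, because each term carries a factor $\delta$ and has an undifferenced factor other than $e$. The Efron--Stein inequality gives $\Var\av Z\lesssim N^{-5}$ and $\Var\av Z\lesssim\delta^2/(nN)$, respectively.

Finally, expand $\E Z$ in joint cumulants over partitions of the factors. Blocks of size one vanish. The cumulant of a block of size $j\ge2$ is at most a constant times the sum over $c'$ of the product of its influences. This is $O(N^{-j})$ if the block has only line factors, because they are distinct, and $O(\delta N^{-(j-1)})$ otherwise. The numbers $j-1$ sum to at least two over the blocks. Hence $|\E Z|\lesssim N^{-3}+\delta N^{-2}$.
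\end{proof}

\subsubsection*{An explicit approximation to the fitted values}

Put $u_d=P_d\eps$ and $u=\sum_{d=0}^mu_d$, so that $\eps-\lambda u$ is orthogonal to $\F$. On observed units, the normal equation for $d=0$ gives $u_0=e+a_0$, where
\[
a_0=-M_0\big[\lambda(a_1+\dots+a_m)\big]/M_0\lambda
\]
is a mixed factor (set to zero on missing units). Let $a=a_0+\dots+a_m$, so that $M_0[\lambda a]=0$, and let $r=1+e\ge0$. Define
\[
\lambda^*=\lambda r\prod_{d=0}^m(1+a_d).
\]
Then
\begin{equation}\label{res}
y-\lambda^*=(\eps-\lambda u)-\lambda Z^*,
\end{equation}
where $Z^*$ is the sum of all products of two or more of $e,a_0,\dots,a_m$.

We also adjust the regressor. By Lemma \ref{proj}, $P_d=\sum_kP_{d,k}M_k$ with $P_{d,k}=P_d\prod_{l<k}(I-M_l)$. Since $M_k[zu_k]=0$,
\[
P_d(zu)=\sum_{k\ne l}P_{d,k}M_k[zu_l],
\]
and the $(k,l)$ term lies in $\F_d$ and in $\X_{kl}$. Let $g_d$ be the sum of the terms with $0\in\{k,l\}$. Put $g=\sum_dg_d$ and $x^*=\xt-g$. Each $g_d$ is a mixed factor, and the omitted terms have $L^q$ norm $O(1/N)$. Thus
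\begin{equation}\label{g}
\|M_d[zu-\lambda g]\|_q\lesssim1/N\qquad(0\le d\le m).
\end{equation}

\begin{lemma}\label{approx}
We have $B=O(\delta^2/N)$, $C=O(N^{-2})$, $\|M_d(y-\lambda^*)\|=O_p(\nu)$ for all $d$, and
\[
\av{x^*(y-\lambda^*)}=\av{\xt\eps}+B+C+O_p(\rho).
\]
\end{lemma}

\begin{proof}
The bound on $M_d(y-\lambda^*)$ follows from \eqref{res} and Lemma \ref{mom}(a). The terms excluded there for $d=0$ add up to $eM_0[\lambda a]=0$.

Next, $\av{x^*(\eps-\lambda u)}=\av{\xt\eps}$ by orthogonality. In $\lambda x^*Z^*$, the only monomial of degree above $m+2$ is $\lambda gea_0\cdots a_m$, whose $L^1$ norm is $O(\delta/N^2)$. Because $\av{zea_0}=0$, the terms of degree two average to $\sum_{d<k}\av{zu_du_k}$. Lemma \ref{mom}(b) therefore gives
\[
\av{x^*(y-\lambda^*)}=\av{\xt\eps}-\sum_{d<k}\E\av{zu_du_k}+O_p(\rho).
\]

Fix $J=\{d,k\}$. Let $w_d=P^J_d(\lambda\sum_{l\notin J}u_l)$, and define $w_k$ likewise. The normal equations show that $v^{dk}=(u_d+w_d)+(u_k+w_k)$. Since $z$ is orthogonal to $\F_d$ and $\F_k$,
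\[
b_{dk}=-\E\av{z(u_d+w_d)(u_k+w_k)}.
\]
The two brackets lie in $\X_d$ and $\X_k$, so \eqref{lin} gives $b_{dk}=O(N^{-2})$ for $d,k\ge1$. For $d=0$ we may replace $z(u_k+w_k)$ by its time average, which lies in $\X_{0k}$, and so $b_{0k}=O(\delta^2/N)$.

Finally, $w_d$ is a sum of members of $\X_{dl}$ with $l\notin J$, and similarly for $w_k$. Every product involving $w_d$ or $w_k$ thus involves three distinct coordinates. By \eqref{lin}, $b_{dk}=-\E\av{zu_du_k}+O(\delta N^{-2}+N^{-3})$.
\end{proof}

\subsubsection*{A global lower bound}

Let $h(s)=\sqrt{1+s^2}-1$. This function is even and convex, and it satisfies
\begin{equation}\label{h}
h(\tau s)\le\tau^2h(s)\ \ (\tau\ge1),\qquad h(s)\lesssim e^s-1-s,\qquad |s|\lesssim h(s)^{1/2}+h(s).
\end{equation}
In particular, $h$ of a sum of boundedly many terms is at most a constant times the sum of their $h$-values. For a set $\Tg$ of periods, write $\av\phi_\Tg=\av{1_\Tg\phi}$. A positive fraction of units may have no trade at all, so we work with $\Gamma=\{c\in\Ob:r_c\ge1/2\}$.

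\begin{lemma}\label{coer}
There is a constant $\epsilon_0>0$ such that the following holds with probability approaching one. For every $\Tg$ with $|\Tg|\ge(1-\epsilon_0)T$, every vector $\Delta$ and every $f\in\F$, there are $f_d\in\F_d$ with $f=\sum_{d=0}^mf_d$ on $\Ob\times\Tg$ and
\[
h(|\Delta|)+\sum_{d\ge1}\av{h(f_d)}\lesssim\av{1_\Gamma h(\xt^\top\Delta+f)}_\Tg .
\]
\end{lemma}

\begin{proof}
Since $\E r_c=1$ and $\E r_c^2$ is bounded, the Paley--Zygmund inequality shows that observed units belong to $\Gamma$ with probability at least some $p_0>0$. They do so independently.

\emph{The bound on $\Delta$.} Two cells span a cube, whose $2^{m+1}$ vertices take each coordinate from one cell or the other. Let $\square\phi$ be the alternating sum of $\phi$ over the vertices, so that $\square f=0$. Averaging over all pairs of cells,
\[
\avg(\square\xt^\top\Delta)^2=2^{m+1}\Big\|\prod_d(I-M_d)\xt^\top\Delta\Big\|^2\gtrsim\Delta^\top W\Delta .
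\]
A fraction $O(1/N)$ of the cubes contain a missing unit. Each of the others has all its units in $\Gamma$ with probability at least $p_0^{2^m}$. The average of $\square\xt\,\square\xt^\top$ times the indicator of this event has variance $O(1/n)$, because one unit changes it by $O(1/n)$. Requiring both periods to lie in $\Tg$ changes it by $O(\epsilon_0)$.

Let $\chi$ indicate that a cube lies in $\Gamma\times\Tg$. For small $\epsilon_0$ we conclude that, with probability approaching one, $\avg\chi(\square\xt^\top\Delta)^2\gtrsim|\Delta|^2$ for all $\Delta$ and $\Tg$. Since $|\square\xt^\top\Delta|\lesssim|\Delta|$, the first inequality in \eqref{h} gives
\[
h(|\Delta|)\lesssim\avg\chi\,h(\square\xt^\top\Delta)\lesssim\av{1_\Gamma h(\xt^\top\Delta+f)}_\Tg .
\]
The same bound then holds for $\av{1_\Gamma h(f)}_\Tg$.

\emph{The bound on the $f_d$.} Let $f_0$ be the average of $f$ over $t\in\Tg$, and let $F=1_\Tg(f-f_0)\in\F_1+\dots+\F_m$. By Jensen's inequality, $\av{1_\Gamma h(F)}\lesssim\av{1_\Gamma h(f)}_\Tg$. We recover $F$ from its values on $\Gamma$, in the manner of the self-correction argument of Blum, Luby and Rubinfeld (1993).

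For units $c,c'$ and $\emptyset\ne A\subseteq\{1,\dots,m\}$, let $c^A$ take its $A$-coordinates from $c'$ and the rest from $c$. Then $F_{ct}=\sum_A(-1)^{|A|+1}F_{c^At}$. For $c\in\Ob$, let $\varphi_c$ be the fraction of $c'$ for which all $c^A$ lie in $\Gamma$. All $c^A$ are observed except for a fraction $O(1/N)$ of the $c'$, so $\E\varphi_c\ge p_0^{2^m}/2$ for large $N$. A unit $c''$ changes $\varphi_c$ by at most $\kappa(c,c'')$, and $\sum_{c''}\kappa(c,c'')^2\lesssim1/N$. As $n$ is polynomial in $N$, the bounded differences inequality and a union bound give $\min_{c\in\Ob}\varphi_c\ge p_0^{2^m}/4$ with probability approaching one.

Averaging over these $c'$ yields $1_\Ob h(F)\lesssim\sum_AM_A[1_\Gamma h(F)]$. Now apply Lemma \ref{proj} with weights $1_\Ob$ and $J=\{1,\dots,m\}$, and put $f_d=P^J_d(1_\Ob F)$. These arrays sum to $F$ on observed cells, and $\av{h(f_d)}\lesssim\av{1_\Ob h(F)}$ by Jensen's inequality.
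\end{proof}

\subsubsection*{Completing the proof}

\emph{Step 1: Bad periods are rare.} The Fuk--Nagaev inequality (Nagaev, 1979, Corollary 1.8) states that, for independent centered $\xi_i$ and $s>0$,
\[
\Pr\Big(\Big|\sum_i\xi_i\Big|>s\Big)\le C_qs^{-q}\sum_i\E|\xi_i|^q+2\exp\Big(-c_qs^2\Big/\sum_i\E\xi_i^2\Big),
\]
with positive constants depending only on $q$. So an entry of an array with influence $O(\kappa)$ exceeds $1/\log N$ in absolute value with probability $O(N^{1-q}\log^qN)$.

Call a period \emph{good} if, in that period, all entries of $a_d$, $g_d$ and $M_d(y-\lambda r)$ for $d\ge1$ are at most $1/\log N$ in absolute value. Let $\Tg$ be the set of good periods and $\pi=1-|\Tg|/T$. Each of these arrays has influence $O(\kappa)$ and at most $n/N$ distinct entries per period. Hence $\E\pi\lesssim nN^{-q}\log^qN\lesssim N^{-5}$. For any array $\phi$,
\begin{equation}\label{bad}
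|M_0[1_{\Tg^c}\phi]|\le\pi^{1/2}(M_0\phi^2)^{1/2},\qquad \pi^{1/2}=O_p(N^{-5/2}).
\end{equation}
The array $g_0$ has at most $n$ distinct entries, so $|g_0|_\infty\le1$ with probability approaching one. From now on we work on events of such probability without further comment.

\emph{Step 2: An approximate solution on good periods.} On observed units define
\[
\Pi=\prod_{d\ge1}(1+1_\Tg a_d),\qquad p=\frac{\lambda\Pi}{M_0[1_\Tg\lambda\Pi]},\qquad Y=M_0[1_\Tg y],\qquad \lt=Yp .
\]
Set $p=\lt=0$ on missing units, and let $R=1_\Tg(y-\lt)$. Uniformly, $p=(1+o_p(1))\lambda/M_0\lambda$. Since $\max_c(M_0y^2)^{1/2}=O_p(n^{1/q})=O_p(N)$, \eqref{bad} gives $|Y-M_0y|_\infty=o_p(1)$. Hence $|\lt-\lambda r|\le o_p(1)(1+r)$ uniformly, and $\lt\gtrsim1$ on $\Gamma$. Also $\lt\lesssim r$. For $d\ge1$ we have $M_dr\le2$, by the argument used for $g_0$.

On good periods $\lambda^*$ is a unit-specific multiple of $p$. There we have
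\[
\lt=\lambda^*+Up,\qquad U=M_0[1_\Tg(y-\lambda^*)],
\]
and $\|U\|=O_p(\nu)$ by Lemma \ref{approx} and \eqref{bad}. These facts and the definition of a good period give
\begin{equation}\label{R}
M_0R=0,\qquad \|M_dR\|=O_p(\nu),\qquad |M_dR|_\infty=o_p(1)\qquad(d\ge1).
\end{equation}

Next put $V=M_0[1_\Tg px^*]$ and $x^\dagger=\xt-g_0-1_\Tg\sum_{d\ge1}g_d-V$. This array is bounded, differs from $x$ by elements of $\F$, and equals $x^*-V$ on good periods. It satisfies $M_0[1_\Tg\lt x^\dagger]=0$.

The time average of $\lambda x^*\prod_{d\ge1}(1+a_d)$ is $M_0[zu-\lambda g]$ plus time averages of products of two or more of $g,a_1,\dots,a_m$. So \eqref{g}, H\"older's inequality and \eqref{bad} give $\|(1+r)V\|=O_p(1/N)$. H\"older's inequality also shows that $\|\lambda^*-\lambda r(1+a)\|$ and $\|rag\|$ are $O_p(1/N)$. As $x^*$ is bounded on good periods, it follows that $\|1_\Tg(\lt x^\dagger-\Phi)\|=O_p(1/N)$, where
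\[
\Phi=r(z+za-\lambda g)=z+(zu-\lambda g)+e(za-\lambda g).
\]
The last term is covered by Lemma \ref{mom}(a). The middle term is covered by \eqref{g}, and its average against $\xt^\top$ has mean zero and variance $O(1/n)$. Therefore
\begin{equation}\label{hess}
\|1_\Tg M_d[\lt x^\dagger]\|=O_p(1/N)\quad(d\ge1),\qquad \av{\lt x^\dagger\xt^\top}_\Tg=W+O_p(1/N).
\end{equation}

Moreover, $\av{x^\dagger R}=\av{x^*(y-\lambda^*)}_\Tg-\av{UV}$, and $\av{UV}=O_p(\nu/N)$. Restoring the bad periods in the first term costs $O_p(\rho)$: we use the $L^1$ bound for the one monomial of degree $m+3$, and \eqref{bad} for the rest. By Lemma \ref{approx},
\begin{equation}\label{score}
\av{x^\dagger R}=\av{\xt\eps}+B+C+O_p(\rho).
\end{equation}
This is $O_p(\nu)$ because $n\ge N^2$. By \eqref{R}, so is $\av{\xt R}=\av{x^\dagger R}+\sum_{d\ge1}\av{g_dM_dR}$.

\emph{Step 3: Reduction to good periods.} Fix the data and any sequence $(\beta,f)$ along which $\mathcal L$ tends to its supremum. The fitted means stay bounded along the sequence, so the gradient tends to zero. All sufficiently late members therefore have fitted means $\lh$ (set to zero on missing cells) such that
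\begin{equation}\label{foc}
\mathcal L(\lh)\ge\sup\mathcal L-N^{-3},\qquad |\av{\phi(y-\lh)}|\le N^{-3}|\phi|_\infty\quad\text{for all }\phi\in\operatorname{span}(x)+\F .
\end{equation}
We show that $\Delta=\beta-\beta^0$ satisfies the expansion in (i), uniformly over all $(\beta,f)$ satisfying \eqref{foc}. This suffices. It implies that $\beta$ stays bounded along maximizing sequences, so the profiled criterion, which is finite and concave, has a maximizer. And every maximizer is the constant $\beta$-component of a maximizing sequence.

Let $\check\lambda=\lh\,Y/M_0[1_\Tg\lh]$, which refits the unit effects on good periods. Applying \eqref{foc} with $\phi=1_{\Tg^c}$ and with $\phi=\operatorname{sign}M_0(y-\lh)$ gives
\[
\av{\lh}_{\Tg^c}+\av{|\check\lambda-\lh|}_\Tg\lesssim\av y_{\Tg^c}+N^{-3}=O_p(N^{-5/2}).
\]
Applying it with $\phi=x^\dagger$ then gives
\begin{equation}\label{foc2}
\av{x^\dagger(\check\lambda-\lt)}_\Tg=\av{x^\dagger R}+O_p(N^{-5/2}).
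\end{equation}

Let $\mathcal L_\Tg$ be the part of $\mathcal L$ coming from good periods, with $0\log0=0$. The array $\mu=(Y+N^{-3})p$ belongs to the model. We have $\mathcal L_\Tg(\mu)\ge\mathcal L_\Tg(\lt)-N^{-3}$ and $\mathcal L_\Tg(\check\lambda)\ge\mathcal L_\Tg(\lh)$. On bad periods, $\lh$ can improve on $\mu$ by at most
\[
\av{y\log(y/\mu)-y+\mu}_{\Tg^c}\lesssim\av{(1+y^2)\log N+r}_{\Tg^c}=O_p(\pi^{3/4}\log N)=O_p(N^{-3}),
\]
by H\"older's inequality with eighth moments. Hence $\mathcal L_\Tg(\check\lambda)\ge\mathcal L_\Tg(\lt)-O_p(N^{-3})$.

\emph{Step 4: The expansion.} On $\Ob\times\Tg$ we have $\check\lambda=\lt e^v$, where $v=\xt^\top\Delta+\bar f$ for some $\bar f\in\F$. (Both sides vanish if $Y=0$.) Put $D=\av{\lt(e^v-1-v)}_\Tg$. The conclusion of Step 3 reads $D\le\av{Rv}+O_p(N^{-3})$. By Lemma \ref{coer} and \eqref{h}, we may write $\bar f=\sum_df_d$ with $h(|\Delta|)+\sum_{d\ge1}\av{h(f_d)}\lesssim D$. Then \eqref{R} and \eqref{h} give
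\[
\av{Rv}=\av{\xt R}^\top\Delta+\sum_{d\ge1}\av{f_dM_dR}\le O_p(\nu)D^{1/2}+o_p(1)D.
\]
Since $\nu^2\ge N^{-3}$, we obtain $D=O_p(\nu^2)$ and $|\Delta|=O_p(\nu)$.

Because $x^\dagger$ is bounded and $M_0[1_\Tg\lt x^\dagger]=0$,
\[
\av{x^\dagger(\check\lambda-\lt)}_\Tg=\av{\lt x^\dagger\xt^\top}_\Tg\,\Delta+\sum_{d\ge1}\av{f_dM_d[\lt x^\dagger]}_\Tg+O(D).
\]
The arrays $M_d[\lt x^\dagger]$ are bounded, as $M_dr\le2$. By \eqref{hess} and \eqref{h}, the sum is thus $O_p(D^{1/2}/N+D)$. The right side is therefore $W\Delta+O_p(\nu/N)$. Combining this with \eqref{foc2} and \eqref{score} proves (i).

For (ii), write $\av{\xt\eps}=n^{-1}\sum_c\psi_c$ with $\psi=M_0[\xt\eps]$. The $\psi_c$ are independent and centered, with $\|\psi_c\|_q\lesssim\delta$, so Lyapunov's theorem applies. The rate conditions say that $\rho=o(\delta/\sqrt n)$. \qed

\subsection{A Closed Form for the Bias, and Proof of Remark \ref{rem}}\label{app:slice}

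Fix a $\{d,k\}$-slice with $d\ge1$. Let coordinate $d$ index its rows and coordinate $k$ its columns. Delete any row or column that is entirely missing, and let $n_d$ rows remain. Write $(\cdot,\cdot)$ for the average of a product over columns. For row $j$, define
\[
\vartheta_j=\frac{\lambda_j}{(\lambda_j,1)},\qquad e_j=\frac{(\eps_j,1)}{(\lambda_j,1)},\qquad S_j=\eps_j-\lambda_je_j,
\]
and let $H\phi=\avg_j\lambda_j\big(\phi-(\vartheta_j,\phi)\big)$. The symmetric operator $H$ annihilates constants. It is uniformly positive definite on their orthogonal complement, because any two columns are both observed in all but at most two rows. Let $H^+$ be its pseudoinverse.

The column effect in $v^{dk}$ is $\gamma=H^+\avg_jS_j$, and the row effect is $e_j-(\vartheta_j,\gamma)$. Put $\phi_j=H^+z_j$ and $\chi_j=H^+\vartheta_j$. Since rows are independent, the average of $-\frac12\E z(v^{dk})^2$ over the retained rows and columns is
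\begin{equation}\label{slice}
-\frac1{n_d}\Big\{\avg_j\E\big[e_j(S_j,\phi_j)\big]-\avg_{j,j'}\E\big[(S_{j'},\chi_j)(S_{j'},\phi_j)\big]\Big\}.
\end{equation}
Then $b_{dk}$ is the average over slices of \eqref{slice} times the fraction of the slice retained.

For Remark \ref{rem}, take the slice of exporter $i$. We use the notation of WZ, in which $\vartheta_{ij}$ sums to one over time. For each regressor,
\[
\bar H_{ij}\xt_{ij}=z_{ij},\qquad H_{ij}=(1+e_{ij})\bar H_{ij},\qquad
\bar G_{ij}\xt_{ij}=\vartheta_{ij}z_{ij}^\top+z_{ij}\vartheta_{ij}^\top-\operatorname{diag}(z_{ij}).
\]
Since $\sum_jz_{ij}=0$, the two terms of \eqref{slice} are the two terms of the $i$th summand of $NB_N$, divided by $(N-1)T$. Importers are symmetric, so $B=(B_N+D_N)/(NT)$. Finally, $W=(N-1)W_N/(NT)$. \qed

\subsection{Proof of Proposition \ref{example}}

Let $\theta=\tanh\beta^0$, so that $\lambda=1+\theta x$. The array $\lambda(x-\theta)=(1-\theta^2)x$ is orthogonal to $\F$. Hence $\xt=x-\theta$, $z=(1-\theta^2)x$, $W=1-\theta^2$ and $\Omega=W/T$. Also, $\delta$ is of exact order $T^{-1/2}$, so the score is nondegenerate.

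On a $\{d,k\}$-slice write $x_{ij}=s_is'_j$ with balanced signs, and $v^{dk}_{ij}=\alpha_i+\gamma_j$. Put $\bar\alpha=\avg_is_i\alpha_i$ and $\bar\gamma=\avg_js_j'\gamma_j$. Testing the normal equations against $s_i$ and $s_j'$ gives
\[
\Sigma\begin{pmatrix}\bar\alpha\\ \bar\gamma\end{pmatrix}=\avg_{ij}\begin{pmatrix}s_i\\ s_j'\end{pmatrix}\eps_{ij},\qquad \Sigma=\begin{pmatrix}1&\theta\\ \theta&1\end{pmatrix}.
\]
The right side has variance $\Sigma/(N_dN_k)$, so $(\bar\alpha,\bar\gamma)$ has variance $\Sigma^{-1}/(N_dN_k)$. Therefore
\[
b_{dk}=-(1-\theta^2)\,\E\bar\alpha\bar\gamma=\frac{\theta}{N_dN_k},\qquad B=\frac{m\theta}{NT},\qquad C=\binom m2\frac\theta{N^2}.
\]
All three claims now follow from Proposition \ref{main}. \qed

\subsection{Proof of Proposition \ref{jack}}

\emph{Part (i).} Fix one subpanel, and mark its quantities by $\sharp$. We repeatedly use the following fact: the average of a bounded nonrandom array over one or more of the random groups differs from its full average by $O(N^{-1/2})$ in $L^2$.

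In particular, $M_0z=0$ and $M_d^\sharp z=O(N^{-1/2})$ in $L^2$. Since $\xt^\sharp=\xt-\sum_{d,k}P^\sharp_{d,k}M_k^\sharp z$, we obtain
\begin{equation}\label{sub}
\E\av{|\xt^\sharp-\xt|^2}^\sharp\lesssim1/N,\qquad W^\sharp=W+O_p(N^{-1/2}).
\end{equation}
So the subpanel satisfies Assumption A with probability approaching one, and $\delta^\sharp\le\delta$. Proposition \ref{main} holds along every sequence of designs with given constants, and hence uniformly over such designs. We may thus apply it conditionally on the split. By \eqref{delta} and \eqref{sub}, replacing $\xt^\sharp$ by $\xt$ in the linear term costs $O_p(\delta/\sqrt{nN})$.

Next we show that
\begin{equation}\label{scale}
B^\sharp=GB+O_p(\delta^2N^{-3/2}),\qquad C^\sharp=G^2C+O_p(N^{-5/2}).
\end{equation}
Consider \eqref{slice}. The vectors $\phi_j$ and $\chi_j$ are bounded in mean square. The equations $H\phi_j=z_j$ and $H\chi_j=\vartheta_j-1$ then show that they are bounded entrywise. The same holds in the subpanel. On the sampled columns,
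\begin{align*}
H^\sharp(\phi_j^\sharp-\phi_j)&=(z_j^\sharp-z_j)-(H^\sharp\phi_j-H\phi_j),\\
H^\sharp(\chi_j^\sharp-\chi_j)&=(\vartheta_j^\sharp-\vartheta_j)-(H^\sharp\chi_j-H\chi_j).
\end{align*}
By \eqref{sub} and the sampling fact, both right sides have expected mean square $O(1/N)$, averaging over sampled columns, rows and slices. The lower bound on $H^\sharp$ gives the same for $\phi_j^\sharp-\phi_j$ and $\chi_j^\sharp-\chi_j$, up to additive constants. These constants do not matter, because $(S_j,\phi)=(\eps_j,\phi-(\vartheta_j,\phi))$.

Every expectation in \eqref{slice} thus has the form $\E[(\eps_j,w)(\eps_j,\bar w)]$, with bounded weights whose subpanel versions differ by $O(N^{-1/2})$ in root mean square. There are two cases.
\begin{itemize}
\item If the columns are periods, they are not sampled, and this bilinear form is at most $\delta^2(w,w)^{1/2}(\bar w,\bar w)^{1/2}$. We replace the subpanel weights by the original ones, and then the sample averages by full averages. This changes the average over slices of the expression in braces by $O_p(\delta^2N^{-1/2})$.
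\item Otherwise the cells of a row are independent, and the form equals $(\E\eps_j^2,w\bar w)$ divided by the number of columns. The same two replacements change the numerator by $O_p(N^{-1/2})$.
\end{itemize}
The number of rows, and in the second case also the number of columns, is divided by $G(1+O(1/N))$. This proves \eqref{scale}.

The rate conditions imply $n=o(N^4)$ and $\rho+\delta^2N^{-3/2}=o(\delta/\sqrt n)$. Hence
\[
\bh^\sharp-\beta^0=W^{-1}\big(\av{\xt\eps}^\sharp+GB+G^2C\big)+o_p(\delta/\sqrt n).
\]
The subpanels have equal sizes up to a factor $1+O(1/N)$, so their linear terms average to $\av{\xt\eps}+o_p(\delta/\sqrt n)$. This gives the expansion of $\bh^I$.

Conditionally on the split with $G=3$, the $3^m$ variables $\ell^\top W^{-1}\av{\xt\eps}^\sharp$ are independent and satisfy Lyapunov's condition. By the sampling fact applied to $\Var(\psi_c)/\delta^2$, their variances are asymptotically equal. The statistic is, up to $o_p(1)$, their one-sample $t$-statistic, and so it converges to $t_{3^m-1}$.

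\emph{Part (ii).} Let $w_c=2$ on a half-sample and $w_c=0$ off it. The half-sample estimator is the full-panel PPML estimator for the outcome $wy$. Without conditioning on $w$, this outcome satisfies Assumption A with the same $\lambda$, and therefore the same $\xt$ and $W$. Its value of $\delta$ is $O(1)$, and its error is $w\eps+(w-1)\lambda$.

The linear term is $\av{w\xt\eps}$, because $M_0z=0$. The variance of unit $c$ is $2\Var(y_c)+\lambda_c\lambda_c^\top$, and $b_{0d}$ is linear in these variances. The part $\lambda_c\lambda_c^\top$ contributes nothing. Indeed, it corresponds to regressing the indicator of unit $c$ on $\F_0+\F_d$, which returns that indicator, and $z$ is orthogonal to it. So $B$ is exactly doubled. By Proposition \ref{main}(i), each half-sample estimator equals
\[
\beta^0+W^{-1}\big(\av{w\xt\eps}+2B\big)+O_p\big((nN)^{-1/2}+N^{-2}\big).
\]
Under the rate conditions this remainder, $\rho$ and $C$ are all $o(\delta/\sqrt n)$. The weights of complementary half-samples average to one, which gives the expansion of $\bh^U$.

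With $w^{(j)}$ the weights for $\bh_j^+$, we also have $(\bh_j^+-\bh_j^-)/2=W^{-1}\av{(w^{(j)}-1)\xt\eps}+o_p(\delta/\sqrt n)$. The $L+1$ sums $\av{\xt\eps}$ and $\av{(w^{(j)}-1)\xt\eps}$ are uncorrelated and have the same variance. They are jointly asymptotically normal by Lyapunov's theorem, which gives the $t_L$ limit. \qed

\end{document}
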